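# Feuds limit Simple Standing on networks under noisy and private assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

When people judge one another privately and with errors, each person is good in the eyes of only part of the population. Fujimoto and Ohtsuki found the equilibrium distribution of this proportion, called goodness, in a large well-mixed population. We determine how far their results extend when interactions take place on a network and everyone still observes them. The peaks of the distribution keep their positions on every network. Under Simple Standing and Shunning, however, their masses on an undirected graph differ from the well-mixed masses by exactly the order of $1/\langle k\rangle$ at fixed error rates, where $\langle k\rangle$ is the mean degree. Without action errors, and at every assessment error rate in $(0,1/2)$, every undirected network is strictly less cooperative under Simple Standing than the well-mixed population. If assessment errors are also sufficiently rare, some individual gains by abandoning Simple Standing once the benefit-to-cost ratio exceeds $(\langle k\rangle+1)/2$. This bound is sharp. On triangle-free regular graphs with at least seven individuals, for every ratio between one and the bound, a switch to any other second-order norm lowers the switcher's payoff. We also find the sharp threshold when both kinds of error are rare in a fixed ratio.

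## Introduction

In indirect reciprocity, help is repaid by people who have learned of it, so cooperation depends on how reputations are assigned [1]. If the whole population shares one opinion of each person, the rules of assessment that support cooperation are well understood [2]. If opinions are private, errors create disagreements, and one has to follow the entire matrix of who thinks what of whom [3,4,5].

Fujimoto and Ohtsuki [6] made this matrix tractable for a large well-mixed population. They studied the goodness of an individual, which is the proportion of people who regard that individual as good. For four standard norms they expressed its equilibrium distribution as a sum of Gaussian peaks. They later showed that Simple Standing resists all other second-order norms on an interval of benefit-to-cost ratios, and that this interval widens as errors become rarer [7]. The theory has since been extended to third-order norms [8] and to general correlations between opinions [9].

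All of these analyses assume that partners are drawn at random from the whole population. Networks are one of the extensions proposed in [6]. To our knowledge, the corresponding models on networks have been studied by simulation [10,11], and Sasaki et al. [10] explicitly leave the analysis of small degrees open.

In this study, we prove bounds on how much of the well-mixed theory can hold on a network, and we give networks showing that the bounds are sharp. We follow one reputation back through the chain of recipients that produced it. This chain is a random walk, and the solution of [6] describes the walks that never meet the same person twice. A return after two steps allows a feud: a person who defects because of a mistaken opinion is punished, regards the punishment as unjust, and retaliates. Returns after an odd number of steps have the opposite effect. We show that, in the absence of action errors, feuds dominate on every undirected network. We also show that they limit the range in which Simple Standing is stable, however rare errors become.

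## Model

There are $N\ge2$ individuals. A *network* is an irreducible stochastic matrix $P$ with $P_{ii}=0$, and $\pi$ is its stationary distribution. At each step, donor $i$ and recipient $j$ are selected with probability $\pi_iP_{ij}$. Thus everyone takes the two roles equally often.

The network is *undirected* if $\pi_iP_{ij}=\pi_jP_{ji}$, which allows arbitrary symmetric edge weights. A *graph* is a connected, unweighted, undirected network, so $P_{ij}=1/k_i$ for each of the $k_i$ neighbors of $i$. We define the return probabilities

$$r_i=(P^2)_{ii},\qquad r=\sum_i\pi_ir_i .$$

On a graph, $\pi_i=k_i/\sum_lk_l$, and hence $r=N/\sum_lk_l=1/\langle k\rangle$.

The rest of the model is that of [6]. Everyone holds a good (G) or bad (B) opinion of everyone, including themselves. A donor intends to cooperate (C) if she regards the recipient as good, and to defect (D) otherwise. Her action is reversed with probability $0\le e_1<1/2$. All $N$ individuals observe it and reassess the donor. Each assessment is independently reversed with probability $0<e_2<1/2$.

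A second-order norm specifies the intended assessment in the cases GC, BC, GD and BD, where the first letter is the observer's opinion of the recipient. There are 16 such norms. Listing the four assessments in this order, we use the following names.

| Simple Standing (SS) | Stern Judging (SJ) | Shunning (SH) | Scoring (SC) | ALLG |
|---|---|---|---|---|
| GGBG | GBBG | GBBB | GGBB | GGGG |

The opinions form an irreducible finite Markov chain, and we study its stationary state. Let $p$ be the goodness of an individual drawn from $\pi$. Let $\delta_i$ be the probability that $i$ defects as a donor, and let $\delta=\sum_i\pi_i\delta_i$. We write

$$\eta=1-2e_1,\qquad \kappa=1-2e_2,\qquad \alpha=\frac{1-\eta\kappa}{2}.$$

Here $\alpha$ is the probability that exactly one of an assessment error and an action error occurs, and $e_2\le\alpha\le e_1+e_2$.

Cooperation costs the donor $c>0$ and gives the recipient $b>c$. An individual's payoff is $b$ times her probability of being helped as a recipient, minus $c$ times her probability of helping as a donor. We call SS *stable* if every individual strictly lowers her payoff by switching alone to any of the other 15 norms. As in [7], the switcher keeps the same action rule and error rates.

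## An overview of the results

Table 1 recalls the well-mixed solution. Its defection rate $\delta^*$ is $1-q_1^*$ for SS and $q_1^*$ for SH.

| norm | mean $\mu_j$ | mass $q_j^*$ | $\omega_t$ |
|---|---|---|---|
| SJ | $1/2$ | $1$ | |
| SC | $1-e_2,\ e_2$ | $1/2,\ 1/2$ | |
| SS | $(1-(-\kappa)^j)/2$ | $\propto\omega_1\cdots\omega_{j-1}$ | $(1+\eta(-\kappa)^t)/2$ |
| SH | $(1-\kappa^j)/2$ | $\propto\omega_1\cdots\omega_{j-1}$ | $(1-\eta\kappa^t)/2$ |

**Table 1.** The solution of [6]. The peak of class $j$ has variance $\mu_j(1-\mu_j)/N$.

The first result shows which parts of this table survive.

**Theorem 1.**

*(a) On every network, for each of the four norms, one can define a random class $J$ and a variable $B$ such that $|Np-B|\le J$ and, given $J=j$, $B$ is binomial with parameters $N$ and $\mu_j$. Put $q_j=\Pr(J=j)$. For SJ and SC, $q_j=q_j^*$. For SS and SH, $\Pr(J>n)\le(1-e_2)^n$.*

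*(b) For SS and SH on every undirected network,*

$$\frac{\eta^2\kappa^2e_2^3}{2}\,r\ \le\ \sum_j|q_j-q_j^*|\ \le\ \frac{2}{e_2^3}\,r .$$

The $\mu_j$ are distinct and the tails of $J$ are uniformly bounded. Consequently, for SS and SH on graphs with $N\to\infty$ at fixed error rates, the distribution of $p$ converges to the well-mixed limit if and only if $\langle k\rangle\to\infty$.

The second result gives the direction and range of the deviation. It does not require $e_2$ to be small.

**Theorem 2.** *Let $e_1=0$.*

*(a) Under SS, every undirected network satisfies $\delta\ge\delta^*+e_2\kappa^2r/800$. Hence $\delta^*$ is the infimum over undirected networks and is never attained.*

*(b) Under SS, the maximum of $\delta$ over all networks is $1/(3-2e_2)$, attained by a single pair. The minimum is attained by the directed triangle and is smaller than $\delta^*$.*

*(c) Under SH, every network satisfies $1-\delta^*\le1-\delta\le2e_2/(1+2e_2)$. The pair attains the upper bound.*

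For rare errors we obtain sharp constants. Fix $\rho\ge0$ and put $e_1=\rho e_2$. A *$k$-lattice* will mean any triangle-free $k$-regular graph with $k\ge2$ and $N\ge7$. Large rings and large periodic square lattices are examples.

**Theorem 3.** *Under SS, the following hold as $e_2\to0$.*

*(a) For $K>1$, uniformly over networks with $r\ge1/K$,*

$$\delta\ge2e_1+\frac{2K}{K-1}e_2-o(e_2).$$

*(b) For fixed $k$, uniformly over $k$-lattices, $\delta=2e_1+\frac{2k}{k-1}e_2+O(e_2^2)$.*

For comparison, Table 1 gives $\delta^*=2e_1+2e_2+O(e_2^2)$.

**Theorem 4.** *For $K>1$ let $\Gamma(K)=1+(1+\rho)(K-1)/2$.*

*(a) If $b/c>\Gamma(K)$ and $e_2$ is sufficiently small, then on every network with $r\ge1/K$ some individual strictly gains by switching from SS to ALLG.*

*(b) If $1<b/c<\Gamma(k)$ and $e_2$ is sufficiently small, then SS is stable on every $k$-lattice.*

*How small $e_2$ must be depends on $b/c$, $\rho$ and $K$ (or $k$), but not on $N$.*

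Without action errors, $\Gamma(k)=(k+1)/2$. On a large square lattice, for example, the defection rate is then $8e_2/3$ instead of $2e_2$ to first order, and stability ends at $b/c=5/2$.

## Formulation of reputation dynamics along a chain of donors

In this section, individuals may use different second-order norms. Call the vector of all opinions of individual $i$ her *column*, and let $\psi_i$ be its stationary distribution.

When $i$ donates, both her action and her new column are generated from the recipient's column and fresh errors. Let $U_i$ be the transition kernel from the recipient's column to the new column. Stationarity of column $i$ gives

$$\psi_i=\sum_jP_{ij}\,\psi_jU_i. \tag{1}$$

With $Q_{ji}=\pi_iP_{ij}/\pi_j$, this reads $\pi_i\psi_i=\sum_j\pi_j\psi_j\,Q_{ji}U_i$. Therefore $\pi_i\psi_i(x)$ is stationary for the following Markov chain $(v_t,x(t))$.

1. Draw $v_t$ from $Q(v_{t-1},\cdot)$.
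2. Individual $v_t$ takes an action $a_t$ toward $v_{t-1}$, whose column is $x(t-1)$.
3. Everyone assesses this action, which produces the column $x(t)$.

Errors in steps 2 and 3 are said to occur at time $t$. This chain is irreducible, so Eq. (1) has a unique solution in probability distributions.

We run the chain in its stationary state for $t\in\mathbb Z$. Then $(v_t,v_{t-1},a_t)$ is distributed as the donor, recipient and action of the original model, and $p$ is distributed as the proportion of good entries in $x(t)$.

We will use three facts.

**(i)** The walk $(v_t)$ is independent of the errors. Its forward kernel is $Q$, its backward kernel is $P$, and $(Q^2)_{ii}=r_i$.

**(ii)** Given the walk and the earlier actions, each value of $a_t$ has probability between $\alpha$ and $1-\alpha$. This is because the assessment error of $v_t$ at time $t-1$ and the action error at time $t$ have affected no earlier action.

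**(iii)** On an undirected network, $\Pr(v_s=v_t)\le r$ for $s\ne t$. Indeed, $P$ is diagonally similar to a symmetric matrix, so $(P^g)_{ii}$ is an average of $g$th powers of numbers in $[-1,1]$, with weights independent of $g$. It is thus at most $r_i$ for $g\ge2$, and it is zero for $g=1$.

## A calculation of the equilibrium state on a network

### Equilibrium state under the four norms

We first prove Theorem 1(a).

**When the norm is SJ:** Write opinions as signs $s_l=\pm1$. The new column of donor $i$ is $s_l'=\xi\zeta_ls_is_l$, where $\xi$ and $\zeta_l$ are the signs of the errors.

Suppose that the entries $l\ne j$ of column $j$ are independent fair signs, independent also of entry $j$. Then the products $s_is_l$ for $l\ne i$ are independent fair signs. The new column therefore has the same form, with own entry $\xi\zeta_i$. These distributions solve Eq. (1). Replacing the own entry by a fair sign gives $B$.

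**When the norm is SC:** Given $a_t$, the entries of $x(t)$ are independent, and each is good with probability $1-e_2$ after C and $e_2$ after D. Moreover,

$$1-2\delta_i=\eta\kappa\sum_jP_{ij}(1-2\delta_j),$$

which forces $\delta_i=1/2$.

**When the norm is SS or SH:** One action erases all earlier opinions. We call it the *reset*. It is C for SS and D for SH. A *run* is a sequence of the other action following a reset. Let $J$ be one plus the length of the current run. Fact (ii) gives the tail bound on $J$.

Suppose that $a_0$ is a reset. Consider the opinion that individual $l$ would hold after a run of length $t-1$. Put $y_l(t)=1$ if this opinion tells her to continue the run, and $y_l(t)=-1$ otherwise. The sequences $y_l$ are independent Markov chains, each determined by the assessment errors of $l$, with

$$\mathrm E\,y_l(1)=-\kappa,\qquad \mathrm E[y_l(t+1)\mid y_l(t)]=\lambda\,y_l(t).$$

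Here $\lambda=-\kappa$ for SS and $\lambda=\kappa$ for SH. Given the walk, the probability that the run reaches length $n$ is

$$W_n=\mathrm E\prod_{t=1}^n\frac{1+\eta\,y_{v_t}(t)}{2},\qquad W_0=1. \tag{2}$$

This event involves only the errors of $v_1,\dots,v_n$. Conditional on it and on the walk, the opinions of everyone else are independent and good with probability $\mu_{n+1}$. Replacing the at most $n$ remaining opinions by fresh ones with the same probability gives $B$. This proves Theorem 1(a). ∎

### Deviation from the well-mixed masses

Let $\gamma_j$ be the probability that donor $j$ takes the reset action, and put

$$\nu_i=\Pr(a_0\text{ is a reset},\ v_1=i)=\pi_i\sum_jP_{ij}\gamma_j .$$

By (ii), $\alpha\pi_i\le\nu_i\le(1-\alpha)\pi_i$. Write $\mathrm E_i$ for the expectation over the walk with $v_1=i$. Stationarity gives the exact relation

$$q_{n+1}=\sum_i\nu_i\,\mathrm E_iW_n\qquad(n\ge0). \tag{3}$$

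If $v_1,\dots,v_n$ are distinct, Eq. (2) factorizes into $W_n^*=\omega_1\cdots\omega_n$. Thus Table 1 is what Eq. (3) gives when returns are ignored. Define

$$\Delta_n=q_{n+1}-q_1W_n^*=\sum_i\nu_i\,\mathrm E_i[W_n-W_n^*].$$

Since $q_{n+1}^*=q_1^*W_n^*$, summation gives $\sum_n\Delta_n=1-q_1/q_1^*$. Hence

$$q_{n+1}-q_{n+1}^*=\Delta_n-q_{n+1}^*\sum_l\Delta_l. \tag{4}$$

Both $W_n$ and $W_n^*$ lie in $[0,(1-e_2)^n]$. By (iii), $|\Delta_n|\le\binom n2(1-e_2)^nr$. Summing over $n$ and using Eq. (4) gives the upper bound in Theorem 1(b).

For the lower bound, the only possible return among the first three positions is $v_1=v_3$. We have $\mathrm{Cov}(y_l(1),y_l(3))=\kappa^2(1-\kappa^2)$, so

$$\Delta_3=\omega_2\,\eta^2\kappa^2e_2(1-e_2)\sum_i\nu_ir_i\ \ge\ \frac{\eta^2\kappa^2e_2^3}{2}\,r .$$

On the other hand, $\Delta_3=(q_4-q_4^*)-W_3^*(q_1-q_1^*)\le\sum_j|q_j-q_j^*|$. This proves Theorem 1(b). ∎

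## Bounds on the level of cooperation

### Arbitrary assessment errors

Here we prove Theorem 2, so $e_1=0$. Let $g_t$ be the time since the previous appearance of $v_t$ among $v_1,\dots,v_{t-1}$, with $g_t=t$ at a first appearance. Then $g_1=1$, $g_2=2$, and $g_t\ge2$ afterwards. By the Markov property, $W_n$ is a product whose $t$th factor is $\omega_t$ at a first appearance and $(1+\lambda^{g_t})/2$ at a return. By Eq. (3), $(1-q_1)/q_1$ is an average of $\sum_{n\ge1}W_n$ over walks.

**When the norm is SH:** The $t$th factor lies between $\omega_t$ and $(1+\kappa^2)/2$. Hence

$$\sum_{n\ge1}W_n^*\le\sum_{n\ge1}W_n\le e_2+e_2\,\frac{1-\kappa^2}{2}\sum_{l\ge0}\Big(\frac{1+\kappa^2}{2}\Big)^l=2e_2 .$$

The pair gives equality on the right. Since the cooperation rate is $1-q_1$, this proves (c).

**When the norm is SS and the network is arbitrary:** We now have

$$W_n=\prod_{t=1}^n\omega_{g_t},\qquad\omega_g=\frac{1+(-\kappa)^g}{2},$$

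and $\omega_3\le\omega_g\le\omega_2$ for $g\ge2$. The directed triangle has $g_t=3$ for all $t\ge3$, so it minimizes every $W_n$. Its defection rate is below $\delta^*$ because $\omega_3<\omega_t$ for $t\ge4$.

A defection has probability $\omega_1$ after C and at most $\omega_2$ after D. Thus $\delta_i\le\omega_1+(\omega_2-\omega_1)\sum_jP_{ij}\delta_j$, and

$$\max_i\delta_i\le\frac{\omega_1}{1-\omega_2+\omega_1}=\frac1{2+\kappa}. \tag{5}$$

Equality holds for the pair. This proves (b).

**When the norm is SS and the network is undirected:** Eq. (4) gives $\delta-\delta^*=q_1^*\sum_n\Delta_n$. By Eq. (5) and (ii),

$$\frac{1+\kappa}{2+\kappa}\le\frac{\nu_i}{\pi_i}\le\frac{1+\kappa}{2}. \tag{6}$$

We estimate the positive and negative parts of $W_n-W_n^*$ separately. If $v_1=v_3$, then $g_3=2$ and $g_4\in\{2,4\}$. On this event,

$$\sum_n(W_n-W_n^*)^+\ge\omega_1\omega_2(\omega_2-\omega_3)(1+\omega_4)\ge\tfrac34\,\omega_1\omega_2\kappa^2(1+\kappa). \tag{7}$$

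For every walk,

$$(W_n^*-W_n)^+\le W_n^*\sum_{t\le n}\Big(1-\frac{\omega_{g_t}}{\omega_t}\Big)^+ .$$

A term on the right is nonzero only if $g_t$ is odd and $3\le g_t<t$. By (iii), each such value of $g_t$ has probability at most $r$ under the stationary walk. Therefore

$$\sum_i\pi_i\,\mathrm E_i\sum_n(W_n^*-W_n)^+\le rH,\qquad H=\sum_{\substack{g\ge3\\ g\text{ odd}}}\ \sum_{t>g}\Big(1-\frac{\omega_g}{\omega_t}\Big)\sum_{n\ge t}W_n^*. \tag{8}$$

The quantity $H$ depends only on $\kappa$. In the Supplementary Information (SI) we prove

$$H\le\omega_1\omega_2\kappa^2\Big(0.74+\frac\kappa4\Big),\qquad q_1^*\ge\frac12 . \tag{9}$$

Combining Eqs. (6)–(9),

$$\sum_n\Delta_n\ge r\,\omega_1\omega_2\kappa^2\,\frac{1+\kappa}{2}\left[\frac{3(1+\kappa)}{2(2+\kappa)}-0.74-\frac\kappa4\right].$$

The first term in the bracket is at least $(3+\kappa)/4$, so the bracket is at least $0.01$. Since $\omega_1=e_2$ and $\omega_2\ge1/2$, the inequality in (a) follows. Complete graphs approach $\delta^*$ by Theorem 1(b). ∎

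### Rare errors

We next prove Theorem 3(a). Fix an integer $L$. Constants in this argument depend only on $L$ and $\rho$.

After a cooperation, an SS observer who makes no error regards the recipients of actions $1,3,5,\dots$ of the run as good, and those of actions $2,4,6,\dots$ as bad. Suppose that the only error is that $v_1$ misjudges the initial cooperation. She then holds the opposite opinions throughout the run. The run reaches length $2l$ whenever $v_1=v_3=\dots=v_{2l-1}$, which has probability $r_i^{l-1}$ given $v_1=i$. If the only error is instead in the first action, the run has length two.

The first $2L$ actions involve a bounded number of possible errors. Hence

$$\sum_{n=1}^{2L}\mathrm E_iW_n\ge2e_2\,(1-O(e_2))\Big(\rho+\sum_{l=0}^{L-1}r_i^l\Big).$$

Insert this into Eq. (3). Because $\nu_i\le\pi_i$ and $\sum_i(\pi_i-\nu_i)=\delta$, replacing $\nu$ by $\pi$ in the resulting bound costs $O(e_2\delta)$. We move this term to the left side and use Jensen's inequality $\sum_i\pi_ir_i^l\ge r^l$ to obtain

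$$\delta\ge2e_2\Big(\rho+\sum_{l=0}^{L-1}r^l\Big)-O(e_2^2).$$

Since $r\ge1/K$ and $L$ is arbitrary, Theorem 3(a) follows. ∎

## A bound on the stability of SS

Write the payoff of individual $m$ as $b-c-\ell$, where her *loss* is

$$\ell=b\Pr(a_1=\mathrm D\mid v_0=m)-c\Pr(a_0=\mathrm D\mid v_0=m). \tag{10}$$

If everyone uses SS, the $\pi$-average of the losses is $(b-c)\delta$. Choose an individual $m$ whose loss is at least this average.

If $m$ switches to ALLG, she defects with probability exactly $\alpha$. After she cooperates, the next donor defects with probability $\alpha$. Her loss therefore satisfies

$$\ell\le2b\alpha-c\alpha\le(2b-c)(1+\rho)e_2 .$$

By Theorem 3(a), the switch is profitable for small $e_2$ if

$$2(b-c)\Big(\rho+\frac K{K-1}\Big)>(2b-c)(1+\rho).$$

This condition is equivalent to $b/c>\Gamma(K)$, which proves Theorem 4(a). ∎

The matching statements, Theorems 3(b) and 4(b), require control of long runs and of all 15 alternative norms. They are proved in the SI.

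**Remarks on the threshold:** Take a $k$-lattice and $e_1=0$. To first order, an SS user punishes feuding neighbors at rate $e_2k/(k-1)$. Each punishment saves $c$ and provokes a retaliation with probability $1/k$. She also retaliates against her own punishers at rate $e_2/(k-1)$, losing $b-c$ each time. An ALLG user does neither. Thus SS is better when $k(c-b/k)>b-c$, which is $b/c<(k+1)/2$. Both sides of the comparison arise at first order in $e_2$, so reducing the error rate does not move the threshold.

## Discussion and conclusion

This study examined which conclusions of the well-mixed theory hold on a network. The positions of the peaks in [6] hold on every network, as do the masses for SJ and SC. For SS and SH, the masses are asymptotically correct on graphs only when the mean degree diverges. Without action errors, the cooperation rate that [6] gives for SS is a strict upper bound for all undirected networks. The widening of the stability interval found in [7] has a limit set by the mean degree.

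The closest network study is that of Sasaki et al. [10], who simulated the same four norms on regular rings. They considered private assessment by all observers, but fixed self-images as good and let discriminators compete with unconditional strategies. Our results concern the assessment process of [6] and the alternatives of [7]. Error-free unconditional cooperators form a different class of alternatives, and they already impose an upper bound on $b/c$ in a well-mixed population [8,9].

Several ingredients have earlier counterparts. The average goodness $1/2$ under SJ is due to Uchida and Sasaki [3]. The vulnerability of standing-based strategies to misperception is known in two-player repeated games [12], and our pair is an instance of it. Following influence backward along a random walk is familiar from the voter model [13]. Two-step return probabilities also appear in the theory of selection on weighted graphs [14]. Under death-birth updating, a small degree favors cooperation through the rule $b/c>k$ [15]. In our model, a small degree narrows the range in which SS is stable.

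Three restrictions remain. First, interactions are local but observation is global. Second, Theorem 2 assumes no action errors, and we have not proved its part (a) for arbitrary $e_1$. Third, stability here means strict Nash equilibrium among the 16 norms, not fixation under a particular rule of strategy updating. The necessary condition applies to every network, whereas we prove sufficiency for $k$-lattices and leave the boundary case $b/c=\Gamma(k)$ undecided.

## Supplementary Information

### Proof of Eq. (9)

Put $S_t=\sum_{n\ge t}W_n^*$. We have $\omega_{2l-1}\le1/2$ and $\omega_{2l-1}\omega_{2l}\le1/4$. It follows that

$$S_{2l+1}\le W_{2l}^*,\qquad S_{2l}\le2W_{2l}^*,\qquad W_{2l+2}^*\le W_{2l}^*/4 .$$

In particular $q_1^*=1/S_0\ge1/2$.

For odd $g$ with $3\le g<2l$, the terms $t=2l$ and $t=2l+1$ of $H$ sum to at most $W_{2l}^*A_{g,l}$, where

$$A_{g,l}=2\,\frac{\kappa^g+\kappa^{2l}}{1+\kappa^{2l}}+\frac{\kappa^g-\kappa^{2l+1}}{1-\kappa^{2l+1}} .$$

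The maximum of $z^s(1-z^t)$ on $[0,1]$ is $\frac{t}{s+t}\big(\frac s{s+t}\big)^{s/t}$. Thus, on this interval,

$$z(1-z^3)<0.473,\quad z^2(1-z^3)<0.326,\quad z(1-z^6)<0.62,\quad z(1-z^2)<0.385. \tag{S1}$$

**The term $l=2$:** Here $g=3$ and $W_4^*=\omega_1\omega_2(1-\kappa^3)(1+\kappa^4)/4$. Since

$$(1-\kappa^5)-(1+\kappa^4)(1-\kappa^2)=\kappa^2(1-\kappa)(1+\kappa-\kappa^3)\ge0,$$

we have $(1+\kappa^4)A_{3,2}\le\kappa^3(3+2\kappa)$. The contribution to $H/(\omega_1\omega_2\kappa^2)$ is at most

$$\tfrac34\kappa(1-\kappa^3)+\tfrac12\kappa^2(1-\kappa^3)<0.518 .$$

**The terms $l\ge3$:** We have $A_{g,l}\le3\kappa^g+2\kappa^{2l}(1-\kappa^g)$. Because $g\le2(2l-3)$, Eq. (S1) with $z=\kappa^{2l-3}$ bounds the last term by $0.77\kappa^3$. There are $l-1$ values of $g$, so

$$\sum_gA_{g,l}\le\kappa^3\big[3+3(l-2)\kappa^2+0.77(l-1)\big].$$

Also $W_{2l}^*\le\omega_1\omega_2(1-\kappa^6)4^{1-l}$. Over $l\ge3$, the sums of $4^{1-l}$, $(l-2)4^{1-l}$ and $(l-1)4^{1-l}$ are $1/12$, $1/9$ and $7/36$. The contribution to $H/(\omega_1\omega_2\kappa^2)$ is therefore at most

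$$\kappa(1-\kappa^6)\Big(\frac14+\frac{\kappa^2}{3}+0.15\Big)\le\frac\kappa4+\frac{0.385}{3}+0.15\cdot0.62<\frac\kappa4+0.222 .$$

Adding the two contributions proves Eq. (9). ∎

### Proof of Theorems 3(b) and 4(b)

Consider a $k$-lattice. Individual $m$ uses any of the 16 norms, and all others, called *residents*, use SS. Put $\varepsilon=e_2$ and $F=k/(k-1)$. Throughout, $\varepsilon$ is small and constants depend only on $k,\rho,b,c$. Define

$$R_n=\{a_0=\mathrm C,\ a_1=\dots=a_n=\mathrm D\},\qquad u=\Pr(R_1\mid v_1=m),\qquad\sigma=u+\varepsilon .$$

We say that $v_t$ occupies *position* $t$ of the run. Given $v_0,\dots,v_n$, the probability of $R_1$ is at most $\alpha$ if $v_1\ne m$. If $v_1=m$ it is at most $ku$, because $u$ is its average over the $k$ choices of $v_0$. In either case it is $O(\sigma)$.

**Clean runs.** A resident starts a run through exactly one of two errors. We call the run *misjudged* if this is her assessment error at time 0, and *accidental* if it is her action error at time 1.

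Call *stray* all other errors of the residents among $v_1,\dots,v_n$, in assessments at times $0,\dots,n-1$ and in actions at times $1,\dots,n$. There are at most $n^2+n$ possible stray errors. Given the walk, they are independent of $R_1$ and of how the run starts. Let $R_n^\circ$ be the event that $R_n$ occurs with no stray error, and call such a run *clean*.

After position 1 of a clean run, residents defect at even positions and cooperate at odd positions. The only exception is the starter of a misjudged run, who does the opposite.

**Other runs are negligible.** Let $\tau$ be the first time by which three distinct residents have occupied odd positions.

From any individual, at least four individuals can be reached by walks of even length. This is because a bipartite $k$-lattice has at least four individuals on each side, while in a non-bipartite one everybody can be reached. Join two individuals when they have a common neighbor, and traverse a four-vertex tree in this auxiliary graph. This shows that from any starting point, some walk of 12 steps visits four distinct individuals at even steps.

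Now condition on $v_n=i$ or on $v_{n-1}=i$, and read the walk backward. Consider the blocks $[1,13],[13,25],\dots$ contained in $[1,n-1]$. Whatever happens at later positions, each block has four distinct individuals at its odd positions with probability at least $k^{-12}$. Hence, for some $\theta<1$ depending only on $k$,

$$\Pr(\tau>t\mid\cdot)=O(\theta^t)\qquad(t\le n). \tag{S2}$$

Given a walk with $\tau>n$, the probability of $R_n\setminus R_n^\circ$ is $O(\sigma n^2\varepsilon)$. Given a walk with $\tau\le n$, the event $R_n$ requires two residents other than $v_1$ each to make a stray error by time $\tau$. Then $R_n^\circ$ is impossible, and by (ii) the probability of $R_n$ is $O(\sigma\tau^2\varepsilon^2)(1-\varepsilon)^{n-\tau}$.

Eq. (S2) gives $\mathrm E[\tau^2(1-\varepsilon)^{-\tau};\,\tau\le n\mid\cdot]=O(1)$. Thus, under either conditioning,

$$\Pr(R_n^\circ\mid\cdot)=O(\sigma\theta^n),\qquad\sum_{n\ge1}\Pr(R_n\setminus R_n^\circ\mid\cdot)=O(\sigma\varepsilon). \tag{S3}$$

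In particular, $\delta_i=\sum_{n\ge1}\Pr(R_n\mid v_n=i)=O(\sigma)$ for every $i$.

**A formula for the loss.** Splitting Eq. (10) according to the position of $m$ gives

$$\ell=b\alpha(1-\delta_m)+\sum_{n\ge1}\big[b\Pr(R_{n+1}\mid v_n=m)-c\Pr(R_n\mid v_n=m)\big].$$

By Eq. (S3), restricting to clean runs changes this by $O(\sigma\varepsilon)$. Extending a clean run by one position adds $O(n)$ possible stray errors, independent of $R_n^\circ$ given the walk. Ignoring them also changes the sum by $O(\sigma\varepsilon)$. It remains to find how the next donor responds when $m$ defects at position $n$ of a clean run.

In a clean misjudged run started by resident $j$, every odd position is occupied by $j$ or $m$. If $m$ occupies one, then $j$ and $m$ have a common neighbor. Since there are no triangles, they are then not adjacent. This leaves three cases.

- **$n$ is odd.** The next donor is a resident adjacent to $m$, so she is not the starter of a misjudged run. She defects.
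- **$n$ is even and the run is misjudged.** Then $v_{n-1}=j$ is adjacent to $m$, so $j$ occupies all the odd positions. The next donor defects exactly when she is $j$, which has probability $1/k$.
- **$n$ is even and the run is not misjudged.** The resident $v_{n-1}$ defected at an odd position, so $n=2$ and the run is accidental. The next donor cooperates.

Let $X$, $Y$ and $Z$ be the parts of $\sum_n\Pr(R_n^\circ\mid v_n=m)$ belonging to these three cases. We obtain

$$\ell=b\alpha+(b-c)X-\Big(c-\frac bk\Big)Y-cZ+O(\sigma\varepsilon). \tag{S4}$$

Given $v_{2l}=m$, the event $v_1=v_3=\dots=v_{2l-1}$ has probability $k^{1-l}$. For every norm of $m$, therefore,

$$X\ge u,\qquad 0\le Y\le F\varepsilon,\qquad 0\le Z\le\rho\varepsilon. \tag{S5}$$

**When $m$ always approves of cooperation:** There are four such norms. For each of them, $m$ starts a run in the same two ways as a resident, so $u\le\alpha$ and $\sigma=O(\varepsilon)$. By Eq. (S2), her other errors change $X,Y,Z$ by $O(\varepsilon^2)$. Also $\Pr(a_0=\mathrm C\mid v_0)=1-O(\varepsilon)$. It suffices to follow runs with one initial error.

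- Under SS, $m$ continues a run that she started by misjudgment, and defects at even positions in the runs of others.
- Under ALLG, she never continues a run.
- Under GGGB, a defection leaves her opinion unchanged, so she continues only a run that she started by misjudgment.
- Under SC, she continues every run. This includes position 3 of a resident's misjudged run, which adds $(1-1/k)\varepsilon\ge\varepsilon/2$ to $X$.

Up to $O(\varepsilon)$, this gives the following values.

| norm of $m$ | $X/\varepsilon$ | $Y/\varepsilon$ | $Z/\varepsilon$ |
|---|---|---|---|
| SS | $\rho+F$ | $F$ | $\rho$ |
| ALLG | $\rho+1$ | $0$ | $0$ |
| GGGB | $\rho+F$ | $0$ | $0$ |
| SC | $\ge\rho+F+1/2$ | $F$ | $\rho$ |

The first row gives $\delta_m=2(\rho+F)\varepsilon+O(\varepsilon^2)$ for every $m$, which is Theorem 3(b).

By Eq. (S4), up to $O(\varepsilon^2)$,

$$\ell_{\rm ALLG}-\ell_{\rm SS}=\frac{2\,(c\,\Gamma(k)-b)}{k-1}\,\varepsilon,\qquad \ell_{\rm GGGB}-\ell_{\rm ALLG}=\frac{b-c}{k-1}\,\varepsilon,\qquad \ell_{\rm SC}-\ell_{\rm SS}\ge\frac{b-c}{2}\,\varepsilon .$$

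All three alternatives are strictly worse than SS when $1<b/c<\Gamma(k)$ and $\varepsilon$ is small.

**When $m$ uses one of the other twelve norms:** We show that $m$ starts too many runs. Condition on $v_0=m$, and put $s=2$ if $v_{-2}=m$ and $s=4$ otherwise. Then $\mathrm E\,s=4-2/k\ge3$. As there are no loops or triangles, $v_{-s+1},\dots,v_{-1}$ are residents.

Let $E$ be the event that these $s-1$ donors all cooperate. Since every $\delta_i$ is $O(\sigma)$, we have $\Pr(E)=1-O(\sigma)$. Given the walk, $E$ is independent of the assessment errors of $m$ at times $-s,\dots,-1$ and of her action error at time 0.

On observing C, the norm of $m$ either copies her opinion of the recipient, reverses it, or always assigns B. In the first two cases, on $E$, each of these $s+1$ errors reverses $a_0$. Given everything else, she therefore defects with probability at least

$$\frac{1-\eta\kappa^s}{2}=(\rho+s)\varepsilon-O(\varepsilon^2).$$

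In the third case she defects with probability $1-\alpha$, which is larger. Since $E$ includes $a_{-1}=\mathrm C$, we find $u\ge(\rho+3)\varepsilon-O(\sigma\varepsilon)$. As $\sigma=u+\varepsilon$, this implies

$$u\ge(\rho+3)\varepsilon-O(\varepsilon^2). \tag{S6}$$

Eqs. (S4) and (S5) give

$$\ell-\ell_{\rm SS}\ge\big(b-c-O(\varepsilon)\big)u-(b-c)(\rho+F)\varepsilon-\frac{(b-kc)^+}{k-1}\,\varepsilon-O(\varepsilon^2).$$

The coefficient of $u$ is positive for small $\varepsilon$. Using Eq. (S6) and $F\le2$, we conclude that

$$\ell-\ell_{\rm SS}\ge\big[(b-c)-(b-kc)^+\big]\varepsilon-O(\varepsilon^2)=\min\{b-c,\ (k-1)c\}\,\varepsilon-O(\varepsilon^2)>0 .$$

Thus all 15 alternatives are strictly worse than SS, uniformly in the lattice and in the choice of $m$. This proves Theorem 4(b). ∎
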